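# The Price of a Wrong Dimension: Iterated Logarithms in Isometry-Regularized Anisotropic Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based pullback Riemannian geometry reads the dimension of a data manifold off the latent variances of a normalizing flow, trained with an isometry penalty of weight $\lambda$. We determine how much loss a model must give up in order to report a wrong dimension. For Gaussian data with small isotropic noise, the answer is $\frac12\log\log\lambda+O(1)$. If the noise has $h$ well-separated levels, the logarithm is iterated $h+1$ times. The weight needed to certify the dimension can therefore be a tower of exponentials as tall as the ambient dimension. Close to the minimum the objective behaves much better: excess loss $\delta$ determines every variance to relative error $O(\sqrt\delta)$, uniformly in the anisotropy. Both results extend to nearly isometrically bent data. Finally, we show that for Gaussian data one additional penalty on the decoder controls the variances at every loss level.

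## 1 Introduction

Data near a low-dimensional manifold vary strongly in a few directions and weakly in the others. Diepeveen, Batzolis, Shumaylov and Schönlieb [1] turn this observation into a nonlinear counterpart of PCA. They train a normalizing flow with a learnable diagonal latent covariance and penalize its deviation from isometry on the data. The number of large variances is then the dimension of their Riemannian autoencoder (RAE). Volume-preserving flows had been used in a similar spirit by Sorrenson et al. [2].

The framework has since been extended to more regular architectures [3], corrupted observations [4] and latent mixtures [5]. Its guarantees concern geodesics, reconstruction error and recovery of the data distribution. The distribution, however, says nothing about the latent variances, because a flow can rescale its outputs freely. The variances owe their meaning entirely to the penalty.

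The closest identifiability results concern local isometries. Horan et al. [6] treat exact ones. Buchholz and Schölkopf [7] treat approximate ones, using the rigidity estimate of Friesecke, James and Müller [8]. Their constants depend on the latent domain, and the rigidity constant blows up as the domain becomes thin, which is the regime that matters for dimension estimation. Thin objects can also be folded: Guth [9] describes, up to constants, when one rectangle folds into another. To our knowledge, it has not been asked what such folding costs in a likelihood objective.

This leads to our question: *how much excess loss does it take to report a wrong dimension, and how does that amount grow with the regularization weight?*

### 1.1 Contributions

We study the population version of the basic objective of [1], over all smooth diffeomorphisms. Theoretically,

- We show that small excess loss identifies all variances at the optimal rate, with constants depending only on the ambient dimension.
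- We determine the price of a wrong dimension up to an additive constant. It is an iterated logarithm of the weight, with one extra logarithm for each noise level.
- We describe, up to constant factors, all variance spectra attainable at bounded loss.

Practically, raising the weight gives almost no further protection against folded models. Applying the isometry penalty also to the decoder, on latent samples, does give protection.

### 1.2 Outline

Section 2 fixes notation. Sections 3 and 4 treat small and bounded loss. Section 5 studies the decoder penalty, Section 6 covers curved data, and Section 7 concludes. All proofs are in the appendices.

## 2 Notation

*Data and models.* Let $d\ge2$ and $X\sim\gamma_S:=\mathcal N(0,S)$, where $S=\operatorname{diag}(s_1,\dots,s_d)$ and $0<s_1\le\dots\le s_d$. A *model* is a pair $(A,\varphi)$, with $A=\operatorname{diag}(a_1,\dots,a_d)$ positive definite and $\varphi$ a smooth diffeomorphism of $\mathbb R^d$. By permuting the components of $\varphi$ we assume $a_1\le\dots\le a_d$. We write $|x|_A^2=x^\top A^{-1}x$, and $\|\cdot\|$ for the Frobenius norm.

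*Excess loss.* The Kullback–Leibler divergence of the data from the model is
$$\mathrm{KL}=\tfrac12\mathbb E|\varphi(X)|_A^2-\tfrac d2+\tfrac12\sum_i\log\frac{a_i}{s_i}-\mathbb E\log|\det D\varphi(X)|. \tag{1}$$
For $\lambda\ge1$, the objective of [1, Sec. 5] with $\lambda_{\rm iso}=\lambda_{\rm vol}=\lambda$ exceeds its minimum by
$$\mathcal E_\lambda(A,\varphi)=\mathrm{KL}+\lambda\,\mathbb E\,W(D\varphi(X)),\qquad W(F)=\|F^\top F-I\|^2+(\log|\det F|)^2 .$$
For unequal weights, our lower bounds on the loss hold with the smaller weight and our upper bounds with the larger.

*Reported dimension.* As in [1], $d_\varepsilon(A)$ is the least $n\in\{1,\dots,d\}$ with $a_1+\dots+a_{d-n}\le\varepsilon\operatorname{tr}A$.

*Scales and constants.* The *separation* $\Lambda(S)$ is the smallest ratio $s_{i+1}/s_i$ exceeding $1$. The iterated logarithms of the weight are
$$\ell_0=\lambda,\qquad \ell_{q+1}=\max\{1,\log\ell_q\}.$$
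Constants $C$ may change from line to line and depend only on the dimension, never on $S$ or $\lambda$.

## 3 Variances from models with small loss

A thin round rod can be twisted at almost no cost, so small loss does not force $\varphi$ to be close to a single rotation in the derivative sense. It does determine the variances. The proof is in Appendix A.

**Theorem 1.** *There is $\delta_d>0$, depending only on $d$, with the following property. Let $(A,\varphi)$ be a model with $\mathcal E_\lambda(A,\varphi)\le\delta_d$.*

*Then,*
$$\max_i\Big|\log\frac{a_i}{s_i}\Big|\le C\sqrt{\mathcal E_\lambda(A,\varphi)} .$$

**Remark 1.** No spectral gap or bound on the condition number is assumed. The exponent is optimal, as $\varphi=\mathrm{id}$ and $A=(1+t)S$ show.

## 4 Wrong dimensions from models with bounded loss

One might hope that a large weight extends this control to much larger losses. Our main result says by how much it does. Part (i) is proved in Appendix B and part (ii) in Appendix C.

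**Theorem 2.** *Let $1\le j<d$, and let $h$ be the number of distinct values among $s_1,\dots,s_j$.*

*Then,*

*(i) every model satisfies*
$$\mathcal E_\lambda(A,\varphi)\ge\tfrac12\min\Big\{\log\frac{a_j}{s_j},\ \ell_{h+1}\Big\}-C;$$

*(ii) if $s_j<s_{j+1}$ and $\Lambda(S)\ge\Lambda_0(d,\lambda)$, there is a model with*
$$a_j=a_{j+1}=10\sqrt{\ell_h\,s_js_{j+1}},\qquad a_i=s_i\ \text{ otherwise},\qquad \mathcal E_\lambda(A,\varphi)\le\tfrac12\ell_{h+1}+C .$$

The ratio $a_j/s_j$ in (ii) tends to infinity with the separation, so the two bounds match. For the RAE this gives the following, proved in Appendix D.

**Corollary 3.** *Let $1\le k<d$ and $s_{d-k}<s_{d-k+1}=\dots=s_d=1$. Suppose the noise variances $s_1,\dots,s_{d-k}$ take $h$ distinct values. Let $0<\varepsilon\le\varepsilon_0(d,\lambda)$ and $\Lambda(S)\ge\Lambda_1(d,\lambda,\varepsilon)$.*

*Then,*
$$\Big|\inf\big\{\mathcal E_\lambda(A,\varphi):d_\varepsilon(A)\ne k\big\}-\tfrac12\ell_{h+1}\Big|\le C .$$

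For isotropic noise the price is $\frac12\log\log\lambda+O(1)$. For a line with $d-1$ noise levels, excluding wrong dimensions at excess loss $K$ requires $\lambda$ to be the $d$-fold exponential of $2K+O(1)$.

**Remark 2.** The mechanism is as follows. The penalty only sees the first $\sqrt{\log\lambda}$ standard deviations of the noise. A flow can squash the rest and fold the data into parallel strands that far apart. The empty space between strands costs $\log\sqrt{\log\lambda}$ in likelihood. If an even thinner direction is available, neighbouring strands can overlap like roof tiles, with their tails lifted into that direction. The same trick reduces the required lift, so it can be repeated at each noise level.

**Remark 3.** The constant in Theorem 2(ii) depends only on $h$. For isotropic noise and $\lambda=100$, a wrong dimension costs less than $1.1$ nats in total as the noise vanishes, in any ambient dimension (Appendix C).

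With a larger budget, still independent of $S$, the only remaining constraint is log-majorization. This is a Gaussian counterpart of the rectangle criterion in [9], and part (ii) uses the folding described there. The two parts are proved in Appendices B and C.

**Proposition 4.** *Let $\Delta_m=\sum_{i\le m}\log(a_i/s_i)$.*

*Then,*

*(i) every model satisfies $\Delta_m\ge-C(1+\mathcal E_\lambda)$ for all $m$, and $\Delta_d\le C(1+\mathcal E_\lambda)$;*

*(ii) if $\Delta_m\ge0$ for all $m$ and $\Delta_d=0$, some $\varphi$ has $\mathcal E_\lambda(A,\varphi)\le C\lambda$.*

For example, let $S=\operatorname{diag}(\sigma^2I_{d-k},I_k)$ with $1\le k<d$. Part (ii) allows $a_i=\sigma^{2\alpha_i}$ for any $\alpha\in[0,1]^d$ with sum $d-k$. For $\varepsilon<1/d$ and small $\sigma$, every dimension from $1$ to $d$ is therefore reported by some model of bounded loss.

## 5 Regularizing the decoder

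The folded models put latent mass in the gaps between strands, where a penalty evaluated on data hardly looks. Isometry penalties on decoders are familiar from autoencoders [10]. Here we evaluate one on samples from the learned latent distribution:
$$\mathcal E^+(A,\varphi)=\mathcal E_\lambda(A,\varphi)+\mathbb E_{Z\sim\gamma_A}\big\|D\varphi^{-1}(Z)^\top D\varphi^{-1}(Z)-I\big\|^2 .$$
The new term vanishes at the true model. The next result is proved in Appendix D.

**Theorem 5.** *Let $(A,\varphi)$ be any model.*

*Then,*
$$\max_i\Big|\log\frac{a_i}{s_i}\Big|\le C\big(\sqrt{\mathcal E^+}+\mathcal E^+\big).$$

In particular, any model with the variances of Theorem 2(ii) now has loss tending to infinity with the separation, already for $\lambda=1$.

## 6 Curved data manifolds

The data considered in [1] are deformed Gaussians. Our main results carry over when the deformation is nearly isometric on the data. The proof is in Appendix D.

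**Proposition 6.** *Let the data be $g(X)$ for a smooth diffeomorphism $g$, and let $\mathcal E_\lambda$ denote divergence plus penalty for these data. Put $\rho_0=\mathbb E[W(Dg(X))+W(Dg(X)^{-1})]$.*

*Then, Theorem 1 holds with $\mathcal E_\lambda+\rho_0$ in place of $\mathcal E_\lambda$. If $\lambda\rho_0\le1$, Theorem 2 and Corollary 3 hold as stated.*

## 7 Conclusions

Isometry regularization makes the variances of an anisotropic flow identifiable, uniformly as the data become thin. The range of losses over which it does so grows only like an iterated logarithm of the weight. A decoder penalty removes this ceiling.

The folded models are competitors of bounded excess loss, not global minimizers, and we do not claim that training finds them. We have not treated finite samples, specific architectures, or the extra Hessian penalty used for images in [1]. It remains open whether the constants in Theorem 1 can be taken independent of $d$.

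## References

1. W. Diepeveen, G. Batzolis, Z. Shumaylov, C.-B. Schönlieb. Score-based pullback Riemannian geometry: extracting the data manifold geometry using anisotropic flows. arXiv:2410.01950.
2. P. Sorrenson, C. Rother, U. Köthe. Disentanglement by nonlinear ICA with general incompressible-flow networks (GIN). ICLR 2020.
3. W. Diepeveen, D. Needell. Manifold learning with normalizing flows: towards regularity, expressivity and iso-Riemannian geometry. arXiv:2505.08087.
4. W. Diepeveen, O. Leong. Riemannian AmbientFlow. arXiv:2601.18728.
5. H. Brinkmann, L. Ng, G. Batzolis, M. Girolami, C.-B. Schönlieb, W. Diepeveen. Beyond unimodal bases: pullback geometry for multimodal data. arXiv:2610.00708.
6. D. Horan, E. Richardson, Y. Weiss. When is unsupervised disentanglement possible? NeurIPS 2021.
7. S. Buchholz, B. Schölkopf. Robustness of nonlinear representation learning. ICML 2024; arXiv:2503.15355.
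8. G. Friesecke, R. D. James, S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. Comm. Pure Appl. Math. 55 (2002).
9. L. Guth. Area-expanding embeddings of rectangles. arXiv:0710.0403.
10. A. Gropp, M. Atzmon, Y. Lipman. Isometric autoencoders. arXiv:2006.09289.
11. L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Musé, G. Facciolo. Beyond Gaussian worlds: latent geometry matters for JEPAs. arXiv:2609.21656.
12. M. W. Hirsch. *Differential Topology*. Springer, 1976.
13. A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.

## A Proof of Theorem 1

Throughout the appendices we put
$$\rho=\mathbb E\big[\operatorname{dist}^2(D\varphi(X),O(d))+(\log|\det D\varphi(X)|)^2\big],\qquad K=\mathrm{KL}+\lambda\rho .$$
Since $|t-1|\le|t^2-1|$ for $t\geq 0$, we have $K\le\mathcal E_\lambda$. Theorem 1 and the lower bounds of Section 4 are proved with $K$ in place of $\mathcal E_\lambda$. We may assume $K<\infty$.

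### Auxiliary lemmas

The first lemma is a Gaussian variant of [8], with injectivity replacing the orientation condition. Its spectral gap step is standard and is used for identifiability in [11].

**Lemma 7.** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $F\in C^1(\mathbb R^n;\mathbb R^n)$ be injective on a Borel set $G$, and suppose*
$$\delta=\int\big(\operatorname{dist}^2(DF,O(n))+1_{G^c}\big)\,d\gamma<\infty.$$

*Then, with $v=\int F\,d\gamma$, some $R\in O(n)$ satisfies*
$$\int\big(\|DF-R\|^2+|F-v-Rx|^2\big)\,d\gamma\le C\delta .$$

*Proof.* Assume $v=0$. Shrink $G$ so that $\operatorname{dist}(DF,O(n))\le\frac12$ on it. Then $\gamma(G^c)\le4\delta$. Put
$$M=\int DF\,d\gamma,\qquad J=\int\|DF-M\|^2d\gamma,\qquad \omega=|F|^2-|x|^2-\|DF\|^2+n .$$
The Hermite expansion of $F-Mx$ starts in degree two, so $\int|F-Mx|^2d\gamma\le J/2$. Hence $\int\omega\,d\gamma\le-J/2$.

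Let $\zeta=\frac12(|F|^2-|x|^2)-\log|\det DF|$. Injectivity and the area formula give $\int_Ge^{-\zeta}d\gamma\le1$. Since $e^{-\zeta}\ge1-\zeta$, we get $\int_G\zeta\,d\gamma\ge-4\delta$. Taylor expansion in the singular values gives $\zeta\le\omega/2+C\operatorname{dist}^2(DF,O(n))$ on $G$. Also $\int_{G^c}\|DF\|^2d\gamma\le C\delta$. Therefore
$$J/2\le C\delta+\int_{G^c}(|x|^2-|F|^2)\,d\gamma .$$

Let $R$ be an orthogonal matrix nearest to $M$. Put $u=R^\top F-x$ and $J'=\int\|Du\|^2d\gamma$. Then $J'=J+\|M-R\|^2\le3J+2\delta$. Integration by parts and the Poincaré inequality give
$$\int|x|^2|u|^2d\gamma\le2n\int|u|^2d\gamma+4J'\le CJ'.$$
Since $|x|^2-|F|^2\le2|x||u|$, Cauchy–Schwarz yields $J'\le C\delta+C\sqrt{\delta J'}$. Thus $J'\le C\delta$, and the Poincaré inequality finishes the proof. ∎

The next lemma has hypotheses that survive deletion of the thinnest coordinates.

**Lemma 8.** *Let $S,A$ be positive diagonal $n\times n$ matrices with nondecreasing entries. Let $T\in C^1(\mathbb R^n;\mathbb R^n)$ be injective on a Borel set $G$, let $c\in\mathbb R$, and put*
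$$f(x)=\operatorname{dist}^2(DT(x),O(n))+1_{G^c}(x)+\min\big\{1,(|T(x)|_A^2-|x|_S^2-c)^2\big\}.$$
*Suppose $\delta=\int f\,d\gamma_S$ is sufficiently small in terms of $n$.*

*Then, $|\log(a_i/s_i)|\le C\sqrt\delta$ for all $i$.*

*Proof.* We use induction on $n$. Dilating source and target by the same factor, assume $s_1=2$. Let $m$ be the first index with $s_{m+1}\ge2s_m$, or $m=n$ if there is none. Then $s_m\le2^n$. Let $V=\{0\}^m\times\mathbb R^{n-m}$, let $\pi$ be the projection onto $V$, and let $S',A'$ be the corresponding blocks.

*Step 1: localization.* For $y\in V$ put
$$\gamma_y=\mathcal N(y,I),\qquad f_y=\int f\,d\gamma_y,\qquad N_y=1+|y|_S,\qquad \hat f(y)=N_y^4f_y .$$
We have $N_y^4\gamma_{S'/4}\le C\gamma_{S'/2}$. Averaging $\gamma_y$ over $\gamma_{S'/2}$ gives a centered Gaussian with covariance between $2^{-n}S$ and $S$. Hence
$$\int\hat f\,d\gamma_{S'/4}\le C\delta . \tag{2}$$
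By Lemma 7 we can write $T(y+z)=v_y+R_yz+u_y(z)$, where $v_y=\int T\,d\gamma_y$, $R_y\in O(n)$ and
$$\int(|u_y|^2+\|Du_y\|^2)\,d\gamma\le Cf_y. \tag{3}$$

Call $y$ *good* if $\hat f(y)\le\eta$, for a small constant $\eta=\eta(n)$. Let $B$ be the unit ball, and set
$$\Omega_y=\{z:\ |z|<1-\kappa,\ f(y+z)\le\kappa^2,\ |u_y(z)|\le\kappa\}.$$
By Markov's inequality, we can choose $\kappa\in(0,1)$ and then $\eta$ so that $(1-\kappa)^n|\Omega_y|\ge\frac34|B|$ for good $y$. The set $y+\Omega_y$ lies in $G$, and $|\det DT|\ge(1-\kappa)^n$ on it. Consequently
$$T(y+\Omega_y)\subset v_y+B,\qquad|T(y+\Omega_y)|\ge\tfrac34|B| . \tag{4}$$

*Step 2: the thinnest variances.* We use a standard consequence of compactness. If $P$ is a polynomial of degree at most two and $\Omega\subset B$ has $|\Omega|\ge|B|/2$, then the coefficients of $P$ are bounded by $C\|P\|_{L^2(\Omega)}$.

Fix a good $y$ and let $P(z)=|v_y+z|_A^2-|y|_S^2-c$. On $T(y+\Omega_y)-v_y$ we have $|P|\le2N_y$. By (4), it follows that $|\nabla P|\le CN_y$ on $B$. So for $z\in\Omega_y$,
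$$\big||v_y+R_yz|_A^2-|y+z|_S^2-c\big|\le\sqrt{f(y+z)}+CN_y|u_y(z)| .$$
Applying the coefficient bound again, together with (3), gives
$$\|R_y^\top A^{-1}R_y-S^{-1}\|+|R_y^\top A^{-1}v_y-S^{-1}y|+\big||v_y|_A^2-|y|_S^2-c\big|\le CN_y\sqrt{f_y}. \tag{5}$$
By (2), some good $y$ has $\hat f(y)\le C\delta$. Weyl's inequality then gives $|1/a_i-1/s_i|\le C\sqrt\delta$ for all $i$. This proves the claim for $i\le m$, and completes the proof if $m=n$.

*Step 3: deleting the thinnest coordinates.* If exactly one of $i,l$ is at most $m$, then $|1/a_i-1/s_l|\ge2^{-n-2}$ for small $\delta$. The entries of $A^{-1}R_y-R_yS^{-1}$ are $(1/a_i-1/s_l)(R_y)_{il}$. So for good $y$, the first term of (5) bounds both off-diagonal blocks of $R_y$ by $CN_y\sqrt{f_y}$. Since $S^{-1}y\in V$ and $|S^{-1}y|\le N_y$, the second term then gives
$$|v_y-\pi v_y|\le C\sqrt{\hat f(y)} . \tag{6}$$

Define the smooth map $F:V\to V$ by $F(y)=\pi v_y$. For $y,y'\in V$ with $|y-y'|\le2$, Cauchy–Schwarz and (3) give
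$$\|DF(y')-\pi R_y|_V\|\le\int\|DT-R_y\|\,d\gamma_{y'}\le C\sqrt{f_y}. \tag{7}$$
For good $y$, the block $\pi R_y|_V$ is within $C\hat f(y)^{1/2}$ of an orthogonal matrix. For other $y$ we have $\hat f(y)>\eta$. In both cases $\operatorname{dist}^2(DF(y),O(n-m))\le C\hat f(y)$.

Next, $F$ is injective on the good set if $\eta$ is small. Suppose $F(y)=F(y')$ for distinct good points. If $|y-y'|\le2$, integrating (7) along the segment gives a contradiction. Otherwise $y+\Omega_y$ and $y'+\Omega_{y'}$ are disjoint subsets of $G$. By (4) and (6), their images have total volume at least $\frac32|B|$ and lie in one ball of radius $1+C\sqrt\eta$. This is again a contradiction.

Finally, (5) and (6) give $\big||F(y)|_{A'}^2-|y|_{S'}^2-c\big|\le C\hat f(y)^{1/2}$ for good $y$. By (2), the data $(S'/4,\,A'/4,\,F,\,4c)$ satisfy the hypotheses in dimension $n-m$, with the good set as $G$ and with error at most $C\delta$. Induction gives the claim for $i>m$. ∎

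### Proof of the theorem

With $c=\log(\det S/\det A)$, the log-likelihood ratio of data to model is
$$\zeta=\tfrac12\big(|\varphi|_A^2-|x|_S^2-c\big)-\log|\det D\varphi| .$$
Since $\mathbb Ee^{-\zeta}=1$, we have $\mathrm{KL}=\mathbb E[\zeta+e^{-\zeta}-1]\ge\frac13\mathbb E\min\{1,\zeta^2\}$. So Lemma 8 applies with $T=\varphi$, $G=\mathbb R^d$ and $\delta\le CK$. ∎

## B Proofs of Proposition 4(i) and Theorem 2(i)

Write $\operatorname{Ent}$ for differential entropy and put $b_i=\mathbb E\varphi_i(X)^2$. By (1), replacing every $a_i$ by $b_i$ lowers $\mathrm{KL}$ by
$$\tfrac12\sum_i\Big(\frac{b_i}{a_i}-1-\log\frac{b_i}{a_i}\Big)\ \ge\ \tfrac12\max_i\Big|\log\frac{a_i}{b_i}\Big|-\tfrac12 . \tag{8}$$

### Auxiliary lemma

**Lemma 9.** *For every $m$, we have $\sum_{i\le m}\log(b_i/s_i)\ge-C\sqrt\rho$.*

*Proof.* Write $X=Y+Z$ with independent centered Gaussians, where $Z$ has variances $\min\{s_i,s_m\}$. For almost every $y$,
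$$\operatorname{Ent}(Z)+\mathbb E\log|\det D\varphi(y+Z)|=\operatorname{Ent}(\varphi(y+Z))\le\tfrac12\sum_i\log\big(2\pi e\operatorname{Var}\varphi_i(y+Z)\big).$$
Average over $Y$ and use Jensen's inequality. For $i\le m$, bound the mean conditional variance by $b_i$. For $i>m$, the Poincaré inequality bounds it by $s_m\mathbb E|\nabla\varphi_i(X)|^2\le s_m(1+\sqrt\rho)^2$. The factors $s_m$ for $i>m$ cancel, and the claim follows. ∎

### Proof of Proposition 4(i)

The lower bounds follow from Lemma 9 and (8). The upper bound follows from (1). ∎

### Proof of Theorem 2(i)

*Step 1: reductions.* If $b_{(j)}$ is the $j$-th smallest $b_i$, then $a_j/b_{(j)}\le\max_ia_i/b_i$. By (8), it therefore suffices to treat $a_i=b_i$, after sorting. We may assume $K\le\ell_{h+1}$, so that $\rho\le\ell_1/\lambda\le\lambda^{-1/2}$.

Put $L^2=\min\{a_j/s_j,\ \ell_h/(8d)\}$. It suffices to prove $\mathrm{KL}\ge\log L-C$, and we may assume $L\ge1$. Replace $j$ by the first index with $a_j\ge L^2s_j$, and update $h$. This cannot increase $h$, so
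$$L^2\le\frac{\ell_h}{8d},\qquad a_j\ge L^2s_j,\qquad a_i<L^2s_i\quad(i<j).$$

*Step 2: a box reaching into the tails.* Define $L_h=L$ and $L_{q-1}=\exp(dL_q^2)$ for $q=h,\dots,1$. If $1\le L_q^2\le\ell_q/(8d)$, then $\ell_{q-1}=e^{\ell_q}\ge e^{8d}$, and
$$L_{q-1}^2\le\ell_{q-1}^{1/4}\le\ell_{q-1}/(8d).$$
By induction $L_0\le\lambda^{1/8}$, so $L_0\rho\le1$.

Let $\sigma_1<\dots<\sigma_h$ be the distinct values of $\sqrt{s_i}$ for $i\le j$. Define the level $p(i)$ by $\sqrt{s_i}=\sigma_{p(i)}$, and put
$$r_p=\min_{p\le q\le h}L_q\sigma_q,\qquad\text{so that}\qquad r_1\le\dots\le r_h=L\sqrt{s_j}.$$
Let $U$ be independent of $X$ and uniform on the box $\prod_{i\le j}[-r_{p(i)},r_{p(i)}]\times\{0\}^{d-j}$. Let $U^q$ be $U$ with its coordinates of level at most $q$ set to zero. Then $U^0=U$ and $U^h=0$. For $q<h$ we have $|U^q|_S^2\le dL_{q+1}^2=\log L_q$.

For any $f\ge0$ and any fixed $u$, Cauchy–Schwarz gives
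$$\mathbb Ef(X+u)\le e^{|u|_S^2/2}\,(\mathbb Ef(X)^2)^{1/2}. \tag{9}$$
Since $L_0\rho\le1$, every $u$ in the box satisfies
$$\mathbb E\big|\log|\det D\varphi(X+u)|\big|\le1,\qquad\mathbb E\|D\varphi(X+u)\|_{\rm op}\le2 . \tag{10}$$
Integrating along the segment from $U^q$ to $U$ gives
$$\mathbb E|\varphi(X+U)-\varphi(X+U^q)|\le2\sqrt d\,r_q\qquad(1\le q\le h). \tag{11}$$

*Step 3: the image of the box.* We claim that
$$\mathbb E|\varphi_i(X+U)|\le\begin{cases}Cr_{p(i)},&i<j,\\ C\sqrt{a_i},&i\ge j.\end{cases} \tag{12}$$
For $i\ge j$, use (11) with $q=h$, noting that $r_h\le\sqrt{a_i}$.

For $i<j$, choose $q\ge p(i)$ attaining the minimum in $r_{p(i)}$. Then $r_{p(i)}=r_q=L_q\sigma_q$ and $\sqrt{a_i}\le L\sigma_q$. If $q=h$, then $\mathbb E|\varphi_i(X+U^q)|\le\sqrt{a_i}\le r_q$. If $q<h$, then $L^2\le L_q$, and (9) gives
$$\mathbb E|\varphi_i(X+U^q)|\le\sqrt{L_q}\,L\sigma_q\le r_q .$$
In both cases (11) proves the claim.

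*Step 4: entropy.* The coordinates of $X+U$ are independent, and adding an independent variable does not lower entropy. With (10), this gives
$$\operatorname{Ent}(\varphi(X+U))\ge\sum_{i\le j}\log r_{p(i)}+\tfrac12\sum_{i>j}\log s_i-1 .$$
The left side is at most $\sum_i\log(2e\,\mathbb E|\varphi_i(X+U)|)$. Inserting (12), the terms with $i<j$ cancel, and we obtain
$$\tfrac12\sum_{i\ge j}\log\frac{a_i}{s_i}\ge\log L-C .$$
Lemma 9 with $m=j-1$ bounds the remaining terms from below. Now (1) gives $\mathrm{KL}\ge\log L-C$. ∎

## C Proofs of Theorem 2(ii) and Proposition 4(ii)

### Auxiliary constructions

*Truncation.* For $R\ge1$, choose a smooth odd function $\tau$ with
$$\tau(u)=u\ \text{ on }[-R,R],\qquad e^{-|u|}\le\tau'(u)\le1,\qquad|\tau|\le R+2 .$$
For instance, take $\tau'(u)=e^{-\chi(|u|-R)}$ with $\chi$ smooth and $(v-1)_+\le\chi(v)\le v_+$. Put $\sigma_i=\sqrt{s_i}$ and $\mathcal T(x)_i=\sigma_i\tau(x_i/\sigma_i)$. Gaussian tail bounds give
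$$\mathbb E\,W(D\mathcal T(X))\le Ce^{-R^2/4}. \tag{13}$$

**Lemma 10.** *Let $\Phi$ be a smooth embedding into $\mathbb R^d$ of a neighbourhood of the box $\prod_i[-(R+2)\sigma_i,(R+2)\sigma_i]$.*

*Then, there are diffeomorphisms whose losses converge to $\mathcal E_\lambda(A,\Phi\circ\mathcal T)$, computed using (1).*

*Proof.* Near the box, $\Phi$ is isotopic to $D\Phi(0)$, by a translation followed by $(\Phi(tx)-\Phi(0))/t$. It is therefore isotopic to an orthogonal map. By the isotopy extension theorem [12, Ch. 8], it extends from the box to a diffeomorphism $\tilde\Phi$ of $\mathbb R^d$ that is an isometry outside a compact set.

The maps $\tilde\Phi\circ((1-t)\mathcal T+t\,\mathrm{id})$ are diffeomorphisms for $0<t<1$. Uniformly in $t$, their derivatives are bounded, and their values and log-determinants grow at most linearly. Let $t\to0$ and use dominated convergence. ∎

*The snake.* Let $0<w\le H$. Join the segments $\{nw\}\times[0,H]$, $n\in\mathbb Z$, alternately at the top and bottom, by copies of a fixed smooth U-turn scaled by $w$. Choose the turn to be vertical near its ends. Let $c(t)$ be the arclength parametrization with $c(t)=(0,t)$ on $[0,H]$. Let $\nu$ be its unit normal with $\nu(0)=(1,0)$, and set $\Gamma(u,t)=c(t)+u\nu(t)$. For an absolute constant $\kappa\in(0,1)$:

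- (a) On the $n$-th segment, $\Gamma(u,t)=(nw+(-1)^nu,\ c_2(t))$ is an isometry, for all $u$.
- (b) On $|u|\le\kappa w$, the map $\Gamma$ is injective, the singular values of $D\Gamma$ lie in $[\frac12,2]$, and the turns are sent to heights outside $[0,H]$.
- (c) $|c_1(t)|\le Cw(1+|t|/H)$ and $|c_2(t)|\le CH$.

### Proof of Theorem 2(ii)

We use one coordinate from each of the $h$ levels, including coordinate $j$, together with coordinate $j+1$. The flow is the identity on all others. So assume $j=h$ and $d=h+1$. Below, $o(1)$ refers to $\Lambda(S)\to\infty$ with $\lambda$ fixed. Put
$$R=2\sqrt{\ell_1},\qquad L_q=10\sqrt{\ell_q},\qquad Q=(-L_1/2,L_1/2)^h\supset[-R-2,R+2]^h .$$

*Step 1: the tiles.* Fix a smooth $\beta$ that vanishes on $[-\frac14,\frac14]$ and satisfies $\beta(u+1)=\beta(u)+1$. Define a volume-preserving diffeomorphism of $\mathbb R^h$ by
$$\Psi(\xi)_i=\xi_i+L_i\,\beta(\xi_{i+1}/L_{i+1})\quad(i<h),\qquad\Psi(\xi)_h=\xi_h .$$
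It is the identity on $[-2,2]^h$. For the vector $v$ with $v_i=(-1)^{h-i}L_i$, we have $\Psi(\xi+v)=\Psi(\xi)+L_he_h$. The sets $Q+nv$ are disjoint because $|v_1|=L_1$. Hence
$$\text{the sets }\ \Psi(Q)+nL_he_h,\quad n\in\mathbb Z,\ \text{ are pairwise disjoint.} \tag{14}$$

*Step 2: the embedding.* Take the snake with $w=L_h\sigma_h$ and $H=\sqrt{w\sigma_{h+1}}$. Then $w/H=H/\sigma_{h+1}=o(1)$.

We narrow the cross-section at the turns. Let $\theta_0=\kappa/L_1$, and choose a smooth $\theta:\mathbb R\to[\theta_0,1]$ with $|\theta'|\le2/\sqrt{wH}$. We require $\theta=\theta_0$ near the parameter intervals of the turns, and $\theta=1$ at distance at least $\sqrt{wH}$ from them.

Let $\mathsf F$ reflect the last coordinate of $\mathbb R^h$. For $(\xi,t)\in Q\times\mathbb R$ set
$$\eta=\mathsf F^n\Psi(\theta(t)\mathsf F^n\xi)\ \text{ on the }n\text{-th segment},\qquad\eta=\theta_0\xi\ \text{ on the turns}.$$
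The two formulas agree near the junctions. Define
$$\Phi(\sigma_1\xi_1,\dots,\sigma_h\xi_h,t)=\big(\sigma_1\eta_1,\dots,\sigma_{h-1}\eta_{h-1},\ \Gamma(\sigma_h\eta_h,t)\big).$$

This map is injective. By (a), on the $n$-th segment its first $h$ coordinates, divided by the $\sigma_i$, equal $\Psi(\theta\mathsf F^n\xi)+nL_he_h$. By (14) they determine $n$. The last coordinate then determines $t$, and hence $\xi$. On the turns $|\sigma_h\eta_h|\le\kappa w$. So (b) gives injectivity there and separates the images of turns from those of segments.

*Step 3: the penalty.* The map $(\sigma_i\xi_i,t)\mapsto(\sigma_i\eta_i,t)$ has a triangular Jacobian with diagonal $(\theta,\dots,\theta,1)$. Its other entries are $O_\lambda(\sigma_i/\sigma_{i+1})$ or $O_\lambda(\sigma_h/\sqrt{wH})$, hence $o(1)$. Thus $\Phi$ is an embedding with $\|D\Phi\|\le C$ and $\log|\det D\Phi|=O_\lambda(1)$. Where $\theta=1$, the matrix $D\Phi$ is within $o(1)$ of $O(d)$ and has determinant $\pm1$.

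The set $\{|u|\le R+2:\theta(\sigma_{h+1}u)\ne1\}$ has length $o(1)$. The variable $\tau(X_{h+1}/\sigma_{h+1})$ has a density independent of $S$, so it falls in this set with probability $o(1)$. For $\varphi_0=\Phi\circ\mathcal T$ and large separation, (13) therefore gives
$$\mathbb E\,W(D\varphi_0(X))\le Ce^{-\ell_1}+o(1)\le C/\lambda .$$
In particular $\big|\mathbb E\log|\det D\varphi_0(X)|\big|\le C$.

*Step 4: the likelihood.* Let $G_i=X_i/\sigma_i$. Both $\tau$ and multiplication by $\theta$ shrink absolute values. So for $i<h$, at the point $\mathcal T(X)$,
$$|\eta_i|\le|G_i|+CL_i|G_{i+1}|\,1_{\{|G_{i+1}|>L_{i+1}/4\}}.$$
It follows that
$$\mathbb E\eta_i^2\le C+CL_i^2e^{-L_{i+1}^2/64}\le C+C\ell_ie^{-\ell_{i+1}}\le C .$$
By (c), the last two components of $\varphi_0(X)$ are bounded by $CH(1+|G_h|+|G_{h+1}|)$.

Choose $a_i=s_i$ for $i<h$ and $a_h=a_{h+1}=H^2$, which are the stated variances. Then $\mathbb E|\varphi_0(X)|_A^2\le C$, and
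$$\tfrac12\sum_i\log\frac{a_i}{s_i}=\log L_h\le\tfrac12\ell_{h+1}+\log10 .$$
Equation (1) and Lemma 10 finish the proof. ∎

*The number in Remark 3.* Take $h=1$, and truncate the long coordinate arbitrarily far out. In the thin coordinate, use smooth approximations of $\tau'=e^{-v}$, where $v=(|u|-3)_+$. Then $\sup\tau\to4$, which allows $w/\sigma_1\to8$. Center the snake vertically and take $H^2=\sqrt{12}\,w\sigma_2$. The two output variances are asymptotically $(w\sigma_2/H)^2=H^2/12$. Using them as $a_1,a_2$, the limiting loss is at most
$$\tfrac12\log\tfrac{64}{12}+\mathbb Ev+5\lambda\,\mathbb Ev^2<0.838+0.001+0.205\qquad(\lambda=100).$$

### Proof of Proposition 4(ii)

The hypothesis says that $(\log s_i)$ majorizes $(\log a_i)$. The latter is therefore reached, up to permutation, by at most $d-1$ steps that move two entries closer together while keeping their sum [13, Lemma 2.B.1].

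Such a step replaces half-sides $x\le y$ of a box by $x'\le y'$, with $x\le x'$ and $xy=x'y'$. Take the snake with $w=2x/\kappa$ and $H=2y'/\kappa$. By (b) and (c), it embeds a neighbourhood of the first rectangle into a constant multiple of the second, with bounded distortion. Composing these maps gives an embedding $\Phi$ of the box in Lemma 10, for $R=1$, with $\|D\Phi\|+\|(D\Phi)^{-1}\|+|\Phi|_A\le C$. Now use (1), (13) and Lemma 10. ∎

## D Proofs of Corollary 3, Theorem 5 and Proposition 6

### Proof of Corollary 3

For the upper bound, use Theorem 2(ii) with $j=d-k$. Then $a_j=a_{j+1}\to0$ as $\Lambda(S)\to\infty$. If $k\ge2$, this gives $d_\varepsilon\le k-1$ for large separation. If $k=1$, the two largest variances are equal, so $d_\varepsilon\ge2$ for $\varepsilon<1/d$.

For the lower bound, suppose $K<\frac12\ell_{h+1}-C$, with $C$ from Theorem 2(i). Each index $i\le d-k$ has at most $h$ levels up to it, so that theorem gives $\log(a_i/s_i)\le\ell_{h+1}$. For $i>d-k$, Proposition 4(i) gives
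$$\log a_i\le\log a_d=\Delta_d-\Delta_{d-1}\le C\ell_{h+1}.$$
It also gives $\Delta_d\ge-C\ell_{h+1}$. Hence $M^{-1}\le a_i/s_i\le M$ for all $i$, with $M=M(d,\lambda)$. If $\varepsilon<1/(dM^2)$ and $\Lambda(S)\ge dM^2/\varepsilon$, this forces $d_\varepsilon(A)=k$. ∎

### Proof of Theorem 5

Let $g=\varphi^{-1}$ and $N=1+\mathcal E^+$. By Theorem 1 and Proposition 4(i), it suffices to show $\Delta_m\le CN$ for all $m$. Put
$$\Omega=\big\{z:\ |g(z)|_S^2\le4d,\ \ \big|\log|\det Dg(z)|\big|\le2\sqrt N\big\}.$$
By Markov's inequality, $\varphi(X)\in\Omega$ with probability at least $\frac12$. Data processing gives $\mathrm{KL}\ge\frac12\log(1/\gamma_A(\Omega))-\log2$. Hence $\gamma_A(\Omega)\ge\alpha:=e^{-2N}/4$.

Write $Z\sim\gamma_A$ as $Y+Z'$ with independent centered Gaussians, where $Z'$ has variances $\min\{a_i,a_m\}$. The new penalty gives $\mathbb E\|Dg(Z)\|^2\le CN$. By the Poincaré inequality,
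$$\mathbb E\big|g(Z)-\mathbb E[g(Z)\mid Y]\big|^2\le CNa_m .$$
By Markov's inequality and averaging over $Y$, there are $y$ and $v$ such that
$$\Omega'=\{z\in\Omega:|g(z)-v|^2\le CNa_m/\alpha\}$$
contains $y+Z'$ with probability at least $\alpha/2$.

The maximum of the density of $Z'$ now bounds $|\Omega'|$ from below. On $g(\Omega')$, the first $m$ coordinates are confined by the definition of $\Omega$, and the others by that of $\Omega'$. Thus
$$e^{-2\sqrt N}\,\frac\alpha2\,a_m^{(d-m)/2}\prod_{i\le m}\sqrt{a_i}\ \le\ |g(\Omega')|\ \le\ C\Big(\frac{Na_m}{\alpha}\Big)^{(d-m)/2}\prod_{i\le m}\sqrt{s_i}.$$
Taking logarithms gives $\Delta_m\le CN$. ∎

### Proof of Proposition 6

The model $(A,\varphi)$ for $g(X)$ and the model $(A,\varphi\circ g)$ for $X$ have the same divergence. Write $\mathrm d(F)=\operatorname{dist}(F,O(d))$. Then
$$\mathrm d(FG)\le\mathrm d(F)+\mathrm d(G)+\mathrm d(F)\mathrm d(G),\qquad\mathrm d(F)^2+\mathrm d(F)^4\le CW(F).$$
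So the quantity $\rho$ of $\varphi\circ g$ is at most $C_0\big(\mathbb E\,W(D\varphi(g(X)))+\rho_0\big)$, for some $C_0=C_0(d)\ge1$. This transfers Theorem 1.

If $\lambda\rho_0\le1$, then $\mathrm{KL}+(\lambda/C_0)\rho\le\mathcal E_\lambda+1$. Replacing $\lambda$ by $\lambda/C_0$ changes $\ell_{h+1}$ by at most $\log C_0$, so the lower bounds transfer. For $\lambda<C_0$ they are trivial.

For the upper bounds, compose the maps of Appendix C with $g^{-1}$ and use
$$W(FG)\le2W(F)+C(1+\|F\|^4)\,W(G).$$
This inequality preserves the domination needed in Lemma 10. Since $\|D\varphi_0\|\le C$, it also bounds the limiting penalty by $C+C\lambda\rho_0\le C$. ∎
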